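\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}

\begin{document}

\title{The Exact Price of Anarchy of Nonatomic Routing in Multi-Hop Networks with Independent Link Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When packets cross several congested links, each link drops some of them, and a packet dropped late has already taken capacity from others. This raises two questions about users who choose routes to minimize their own loss probability: (1) how much of the optimal traffic do they deliver; (2) which networks are the worst. We answer both for infinitesimal users on arbitrary directed graphs, in the model where links drop packets independently, with probabilities that are nondecreasing in their loads. For every family of link types, used with arbitrary capacities and together with links of fixed loss probability, the worst case is determined by chains of links. Let $R$ be the offered rate, $W$ the rate delivered at an equilibrium, and $\OPT$ the largest deliverable rate. If no link carries less when it is offered more, then $\OPT\ln(\OPT/W)\le R-W$. For M/M/1/1 and fixed-loss links, $\OPT/W\le 2\ee^L/(L+2)$, where $2L\ee^L=(R-W)/W$, and an equilibrium loses at most $4/3$ times as much traffic as the optimum. Both curves are tight for every value of $W/R$. With one destination and free choice of paths, the tight bounds on $\OPT/W$ drop to $1+\ln(R/W)$ and $1+\frac14\ln(R/W)$, respectively. We also give bounds for circuit switching, and for finitely many unsplittable users in feed-forward networks with log-convex survival probabilities.
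\end{abstract}

\section{Introduction}
Loss networks describe systems that discard the work they cannot serve, from telephone exchanges to routers with small buffers (see \cite{kelly} for a survey). In a large network, routes are often chosen by the users and not by a planner. The usual measure of the resulting damage is the price of anarchy (PoA) \cite{kp}, which compares the worst equilibrium with the system optimum.

When congestion causes delay, this quantity is well understood. For infinitesimal users it is $4/3$ with affine delays \cite{rt}, and under mild conditions on the delay functions its worst value already occurs on two parallel links \cite{indep}. This theory assumes that costs add up along a route and that flow is conserved. Altman et al.\ \cite{ake} pointed out that both assumptions fail when congestion causes loss. Survival probabilities multiply, and the load of a link depends on what was dropped before it. In particular, relieving one link can overload another.

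Routing games with losses have therefore been analyzed on special topologies, such as symmetric load balancing networks \cite{ake,toure}, rings \cite{ring} and parallel servers \cite{ah}. Our starting point is the work of Liu, Wang and Zheng \cite{lwz}. In their model, each source reaches a common destination over a bufferless direct link, and a user may first move to another source over a sidelink with a fixed loss probability. They characterize pure equilibria, prove an instance-dependent bound on the PoA, and observe small efficiency losses in simulations. They leave multi-hop paths, heterogeneous service rates and mixed strategies for future work. Since each of their routes contains one congested link, a packet never wastes the capacity of one such link and then dies at another.

In this paper, we allow an arbitrary directed graph, arbitrary origins and destinations, and congestion on every link. Losses on different links are treated as independent, as in the usual reduced-load approximation. Our results concern this model, and not the underlying Markov process. The PoA for delivered traffic is not bounded by any constant, so we determine its exact worst value as a function of the fraction of the traffic that the equilibrium delivers.

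\subsection{Our Contributions}
Write $R$, $W$ and $\OPT$ for the offered rate, the rate delivered at an equilibrium, and the optimal delivered rate. Users are infinitesimal unless stated otherwise.

First, we reduce arbitrary networks to chains of links (Theorem~\ref{thm:main}). For any family of link types, used with arbitrary capacities and together with fixed-loss links, a convex trade-off between $\OPT/W$ and $(R-W)/W$ holds in all networks if and only if a corresponding inequality holds for all chains. The networks that realize the worst case are acyclic and have a unique equilibrium.

Second, we solve the chain problem. Call a link regular if its carried traffic is nondecreasing in its load. For regular links,
\[
\OPT\,\ln(\OPT/W)\le R-W .
\]
For the two link types of \cite{lwz}, M/M/1/1 and fixed-loss links,
\[
\frac{\OPT}{W}\le\frac{2\ee^{L}}{L+2},\quad\text{where }2L\ee^L=\frac{R-W}{W}.
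\]
Both bounds are tight for every $W/R$. In heavy traffic, the worst equilibrium thus delivers a fraction that is exponentially small in $R/\OPT$ and in $\sqrt{R/\OPT}$, respectively. For M/M/1/$K$ and Erlang links we find the exponent $K/(K+1)$. Lost traffic behaves much better: for convex survival probabilities, an equilibrium loses at most $4/3$ times as much as the optimum.

Third, we show that this collapse needs several destinations. With one destination, free choice of paths and regular links, $W$ is unique and the tight bound on the PoA is $1+\ln(R/W)$. It is $1+\frac14\ln(R/W)$ for M/M/1/1 and fixed-loss links, and exactly $1$ for M/M/1/1 and lossless links.

Finally, we treat two variants. With finitely many unsplittable users of arbitrary rates, in a feed-forward network with log-convex survival probabilities, every coarse correlated equilibrium loses in expectation at most $4$ times as much as the best unsplittable routing. With circuit switching and regular links, $\OPT\ln(\OPT/W)\le W\ln(R/W)$, and equality occurs at every integer value of $\OPT/W$.

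Section~\ref{sec:model} defines the model. Section~\ref{sec:chain} proves the reduction to chains, and Section~\ref{sec:poa} derives the PoA from it. Section~\ref{sec:one} treats one destination, and Section~\ref{sec:var} the two variants. Section~\ref{sec:num} tabulates the guarantees, and Section~\ref{sec:con} lists open questions.

\subsection{Other related works}
\emph{Routing games.}
Theorem~\ref{thm:main} is a counterpart for losses of Roughgarden's topology-independence theorem \cite{indep}. From Correa et al.\ \cite{css} we take the idea of evaluating the optimal routes at the equilibrium loads and charging the difference link by link. The constant in Theorem~\ref{thm:loss} is theirs, with loss probability in place of delay. Theorem~\ref{thm:atomic} is a smoothness argument in the sense of \cite{smooth}; the corresponding result for delays is in \cite{aae}. Cole et al.\ \cite{cdr} study variable demand and non-additive route costs, without thinning along routes.

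\emph{Efficiency and paradoxes in loss systems.}
The closest tight bound that we know is due to Anily and Haviv \cite{ah}, who show that the PoA is $2$ for parallel memoryless loss servers with different service values. It is a case of Theorem~\ref{thm:one}(ii) with $h=1$. For circuit-switched networks, Altman et al.\ \cite{aea} study uniqueness of equilibria, and Bean et al.\ \cite{bkt} exhibit a Braess paradox. That undelivered packets can cause congestion collapse is well known \cite{ff}. Bonald et al.\ \cite{bfp} study this effect, with a thinning model like ours, through flow-level stability on fixed routes. To our knowledge, no tight bound on the cost of selfish route choice was known for general networks with thinning.

\section{Model and Preliminaries}\label{sec:model}
A network is a finite directed graph with link set $E$ and finitely many classes of users. Class $k$ has an origin $o_k$, a different destination $d_k$, a rate $r_k>0$, and a nonempty set $\mathcal P_k$ of simple $o_k$--$d_k$ paths, called routes. Routes of different classes are regarded as different. Let $R=\sum_k r_k$ and $[N]=\{1,\dots,N\}$. The network has \emph{free choice} if every $\mathcal P_k$ contains all simple $o_k$--$d_k$ paths.

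\smallskip\textbf{Links.}
Each link $e$ has a continuous, nonincreasing \emph{survival function} $s_e:[0,\infty)\to(0,1]$. Under load $t$, it passes each packet with probability $s_e(t)$ and carries $f_e(t)=t\,s_e(t)$. It is \emph{regular} if $f_e$ is nondecreasing. Three regular types will recur, where $\mu>0$ is a capacity:
\begin{itemize}
\item \emph{fixed-loss} links, with $s$ constant (\emph{lossless} if $s\equiv1$);
\item \emph{M/M/1/1} links, with $s(t)=\mu/(\mu+t)$;
\item \emph{ideal} links, with $s(t)=\min\{1,\mu/t\}$.
\end{itemize}
The first two are the sidelinks and the direct links of \cite{lwz}. Given a set $\mathcal S$ of survival functions, an \emph{$\mathcal S$-link} has a survival function $t\mapsto s(t/\mu)$ with $s\in\mathcal S$ and $\mu>0$. A \emph{network over $\mathcal S$} consists of $\mathcal S$-links and fixed-loss links.

\smallskip\textbf{Flows and total traffic.}
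A \emph{flow} $\x$ consists of route rates $x_P\ge0$ with $\sum_{P\in\mathcal P_k}x_P=r_k$, and link loads $x_e\ge0$ with
\begin{equation}\label{eq:load}
x_e=\sum_{P\ni e}x_{P,e},\qquad x_{P,e}=x_P\prod_{e'<_Pe}s_{e'}(x_{e'}),
\end{equation}
where $e'<_Pe$ means that $e'$ precedes $e$ on $P$. All loads are at most $R$. If \eqref{eq:load} has several solutions for the same route rates, each is a flow. The delivery probability of a route and the total traffic are
\[
\pi_P(\x)=\prod_{e\in P}s_e(x_e),\qquad TR(\x)=\sum_Px_P\,\pi_P(\x).
\]
Telescoping along each route gives the total loss rate
\begin{equation}\label{eq:loss}
LR(\x):=R-TR(\x)=\sum_{e}x_e\bigl(1-s_e(x_e)\bigr).
\end{equation}

\smallskip\textbf{Equilibria.}
Except in Section~\ref{sec:atomic}, each class consists of infinitesimal users.

\begin{definition}
A flow $\x$ is an \emph{equilibrium} if $\pi_P(\x)\ge\pi_Q(\x)$ for all $k$ and all $P,Q\in\mathcal P_k$ with $x_P>0$.
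\end{definition}

An equilibrium exists. Map each vector of route rates and loads in $[0,R]^E$ to the set of vectors whose route rates use only best routes under those loads, and whose loads are given by the right side of \eqref{eq:load}. This map has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point.

The flows form a compact set, and $\OPT$ denotes the maximum of $TR$ on it. We write $W=TR(\x)$ for the equilibrium $\x$ under discussion, so the PoA is the largest value of $\OPT/W$. By the definition of an equilibrium, every flow $\y$ satisfies
\begin{equation}\label{eq:vi}
\sum_Py_P\,\pi_P(\x)\le W .
\end{equation}
Since $t\ln(1/t)$ is concave, we also have
\begin{equation}\label{eq:jensen}
\sum_Px_P\,\pi_P(\x)\ln\frac1{\pi_P(\x)}\le W\ln\frac RW .
\end{equation}
A bound on $\OPT/W$ in terms of $W/R$ is \emph{tight} if, for every $w\in(0,1)$, there are equilibria of networks to which it applies with $W/R\to w$ and with $\OPT/W$ tending to the value of the bound at $w$.

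\section{Reduction to Chains}\label{sec:chain}
We compare an equilibrium with the optimum by following one unit of optimal traffic along its route. The next definition records what this unit sees.

\begin{definition}
A \emph{chain over $\mathcal S$} is a sequence of $h\ge0$ $\mathcal S$-links, with survival functions $s_1,\dots,s_h$, together with loads $x_i\ge y_i$ for $i\in[h]$, where $y_1=1$ and $y_{i+1}=y_is_i(y_i)$. With $\sigma_i=s_i(x_i)$, its values are
\[
p=y_{h+1},\qquad v=\prod_{i}\sigma_i,\qquad c=\sum_{i}x_i(1-\sigma_i).
\]
\end{definition}

Thus $p$ is the delivery probability of one unit of traffic that has the chain to itself, $v\le p$ is the delivery probability under the loads $x_i$, and $c$ is the rate lost under those loads.

\begin{lemma}\label{lem:split}
For any two flows $\x,\y$ in a network over $\mathcal S$, there are finitely many chains over $\mathcal S$, with values $(p_j,v_j,c_j)$, and weights $\omega_j>0$ such that
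\begin{gather*}
\sum_j\omega_jp_j=TR(\y),\qquad \sum_j\omega_jc_j\le LR(\x),\\
\sum_j\omega_jv_j\le\sum_Py_P\,\pi_P(\x).
\end{gather*}
\end{lemma}
\begin{proof}
Let $A=\{e:s_e(y_e)>s_e(x_e)\}$. Each $e\in A$ is an $\mathcal S$-link with $y_e<x_e$. We build one chain for each route $P$ with $y_P>0$. Let $e_1,\dots,e_h$ be the links of $P\cap A$ in order; all have $y_{e_i}>0$. Set
\[
\tilde y_i=\prod_{l<i}s_{e_l}(y_{e_l}),\qquad a_P=\prod_{e\in P\setminus A}s_e(y_e),
\]
and $\theta_i=\tilde y_i/y_{e_i}$. Give the $i$-th link of the chain the survival function $\tilde s_i(t)=s_{e_i}(t/\theta_i)$ and the load $\tilde x_i=\theta_ix_{e_i}$. Then $\tilde s_i(\tilde y_i)=s_{e_i}(y_{e_i})$, $\tilde s_i(\tilde x_i)=s_{e_i}(x_{e_i})$ and $\tilde x_i\ge\tilde y_i$. So this is a chain over $\mathcal S$. Give it the weight $\omega_P=y_Pa_P$.

Clearly $a_Pp_P=\pi_P(\y)$. Since $s_e(y_e)\le s_e(x_e)$ outside $A$, we have $a_Pv_P\le\pi_P(\x)$. This proves the claims about $p$ and $v$. Next, $y_{P,e_i}\ge y_Pa_P\tilde y_i$, because only some of the factors of $a_P$ act before $e_i$. Hence
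\[
\omega_Pc_P\le\sum_{e\in P\cap A}\frac{y_{P,e}}{y_e}\,x_e\bigl(1-s_e(x_e)\bigr).
\]
Summing over $P$ and using \eqref{eq:load} and \eqref{eq:loss} proves the claim about $c$.
\end{proof}

Lemma~\ref{lem:split} shares the equilibrium losses of each link among the optimal routes through it. For the converse, we must raise the loads of a chain to $x_i$ with cross traffic. Almost none of this traffic may be delivered or lost elsewhere, since that would increase $W$ or $R-W$. We achieve this by passing the survivors through many copies of the chain.

\begin{lemma}\label{lem:grid}
Fix a chain over $\mathcal S$ with $h\ge1$ links and values $(p,v,c)$. For every $N\ge1$, there is an acyclic network over $\mathcal S$, with free choice and a unique equilibrium, such that
\[
W=N^hv+O(N^{h-1}),\quad R-W=N^hc,
\]
and $\OPT\ge N^hp$. The implied constant depends only on the chain.
\end{lemma}
\begin{proof}
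Let $\alpha_i=\prod_{l<i}\sigma_l$ and $b_i=x_i-\alpha_i$. Since $\alpha_i\le y_i\le x_i$, we have $b_i\ge0$.

For each $a\in[N]^h$ and $i\in[h]$, create a link $e(a,i)$ with survival function $s_i$ and two new endpoints. Join its head by lossless links to the tail of $e(a,i+1)$ if $i<h$, and to the tail of $e(a+\mathbf 1_i,i)$ if $a_i<N$. Here $\mathbf 1_i$ is the $i$-th unit vector. Each of these connections increases $i$ or one coordinate of $a$, and decreases none. So the graph is acyclic. There are two kinds of classes.

\emph{Through classes.} For each $a$, a class of rate $1$ goes from the tail of $e(a,1)$ to the head of $e(a,h)$. No coordinate of $a$ can decrease, so its only path uses $e(a,1),\dots,e(a,h)$.

\emph{Cross classes.} For each $(a,i)$, there is a class of rate $b_i$ if $a_i=1$, and of rate $(1-\sigma_i)b_i$ otherwise. Classes of rate zero are omitted. Its destination is the head of $e(a',i)$, where $a'$ is $a$ with $a_i$ replaced by $N$. Its origin is a new node with no incoming link. This node has a lossless link to the tail of $e(a,i)$, and a fixed-loss \emph{bypass} with survival probability $\varepsilon$ to the destination. Neither $i$ nor any coordinate can decrease, so the class has exactly two paths: the bypass, and the path through $e(a,i),e(a+\mathbf 1_i,i),\dots,e(a',i)$.

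Choose $0<\varepsilon<\min_is_i(R)^N$. Then the bypass is strictly worse than the other path in every flow. This determines the equilibrium route rates, and acyclicity determines the loads.

We claim that $e(a,i)$ receives through traffic $\alpha_i$ and cross traffic $b_i$, and hence has load $x_i$. Use induction in topological order. The through traffic has passed links with survival probabilities $\sigma_1,\dots,\sigma_{i-1}$. If $a_i=1$, the cross traffic is $b_i$ by construction. Otherwise $\sigma_ib_i$ arrives from $e(a-\mathbf 1_i,i)$, and $(1-\sigma_i)b_i$ is new. This proves the claim.

By \eqref{eq:loss}, $R-W=N^hc$. There are $N^{h-1}$ lines in each direction $i$, so $W=N^hv+N^{h-1}\sum_i\sigma_ib_i$. If all cross classes take their bypasses, each through class delivers $p$. Hence $\OPT\ge N^hp$.
\end{proof}

In this network the planner uses the bypasses as a form of admission control. Selfish users refuse them for a negligible gain. We can now state the main theorem.

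\begin{theorem}\label{thm:main}
Let $\mathcal S$ be any set of survival functions, and let $\Phi:(0,\infty)\to[0,\infty)$ be convex and nondecreasing, with $\Phi(1)=0$. The following are equivalent:
\begin{itemize}
\item[(i)] every equilibrium of every network over $\mathcal S$ satisfies $\Phi(\OPT/W)\le(R-W)/W$;
\item[(ii)] every chain over $\mathcal S$ satisfies $\Phi(p/v)\le c/v$.
\end{itemize}
If (ii) fails, then (i) fails in an acyclic network with free choice and a unique equilibrium.
\end{theorem}
\begin{proof}
Assume (ii). Let $\x$ be an equilibrium and $\y$ an optimal flow. Let $\lambda t-\nu$ be a supporting line of $\Phi$ at $t=\OPT/W$. Then $\lambda\ge0$ by monotonicity, and $\nu\ge\lambda$ because $\Phi(1)=0$. By (ii), every chain satisfies $\lambda p-\nu v\le c$. Summing over the weighted chains of Lemma~\ref{lem:split} and using \eqref{eq:vi}, we get $\lambda\OPT-\nu W\le R-W$, which is (i).

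Conversely, suppose that a chain has $\Phi(p/v)>c/v$. It has $h\ge1$, because the empty chain has $p=v=1$. As $N\to\infty$, the networks of Lemma~\ref{lem:grid} have $(R-W)/W\to c/v$ and $\liminf\OPT/W\ge p/v$. Since $\Phi$ is continuous and nondecreasing, they violate (i) for large $N$.
\end{proof}

The restriction to convex $\Phi$ loses nothing. Disjoint unions add the triples $(W,R-W,\OPT)$, and scaling all rates and capacities multiplies them by a constant. So the attainable pairs $(\OPT/W,(R-W)/W)$ form a convex set.

\section{Price of Anarchy}\label{sec:poa}
We now solve the chain problem for several families of links. For a chain, write $z_i=\ln(1/\sigma_i)$ and $Z=\sum_iz_i=\ln(1/v)$. Let $\ln^+t=\max\{0,\ln t\}$. The empty chain always satisfies Theorem~\ref{thm:main}(ii), so we assume $h\ge1$.

\subsection{Delivered Traffic}
\begin{theorem}\label{thm:regular}
If all links are regular, every equilibrium satisfies
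\[
\OPT\,\ln(\OPT/W)\le R-W .
\]
The bound is tight, even with only ideal and fixed-loss links.
\end{theorem}
\begin{proof}
In a chain of regular links, $x_i\sigma_i\ge y_is_i(y_i)\ge p$. Hence
\[
x_i(1-\sigma_i)=x_i\sigma_i(\ee^{z_i}-1)\ge p\,z_i ,
\]
and $c\ge p\ln(1/v)\ge p\ln(p/v)$. Apply Theorem~\ref{thm:main} with $\Phi(t)=t\ln^+t$.

For tightness, fix $L>0$ and take $h$ ideal links of capacity $1$, with $x_i=\ee^{L/h}$. Then $p=1$, $v=\ee^{-L}$, and $c=h(\ee^{L/h}-1)\to L$ as $h\to\infty$. Lemma~\ref{lem:grid} gives networks with $(R-W)/W\to L\ee^L$ and $\liminf\OPT/W\ge\ee^L$. This matches the bound, and $L\ee^L$ takes every positive value.
\end{proof}

\begin{theorem}\label{thm:mm11}
If all links are M/M/1/1 or fixed-loss links, every equilibrium satisfies
\[
\frac{\OPT}{W}\le\frac{2\ee^{L}}{L+2},
\]
where $L\ge0$ solves $2L\ee^L=(R-W)/W$. The bound is tight.
\end{theorem}
\begin{proof}
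Consider a chain of M/M/1/1 links with capacities $\mu_i$, and let $D=\sum_i1/\mu_i$. Since $1/y_{i+1}=1/y_i+1/\mu_i$, we have $p=1/(1+D)$. Since $x_i=\mu_i(\ee^{z_i}-1)$, the Cauchy--Schwarz inequality gives
\[
c=\sum_i\mu_i(\ee^{z_i}-2+\ee^{-z_i})\ge\sum_i\mu_iz_i^2\ge\frac{Z^2}{D}.
\]
Fix any $L\ge0$. By Cauchy--Schwarz again, and then by $\ee^t\ge1+t$,
\begin{align*}
c+4\ee^Lv&\ge\frac{Z^2}{D}+\bigl(2\ee^{(L-Z)/2}\bigr)^2\\
&\ge\frac{\bigl(Z+2\ee^{(L-Z)/2}\bigr)^2}{D+1}\ge(L+2)^2p .
\end{align*}
The function $\Phi(t)=\max\{0,(L+2)^2t-4\ee^L\}$ vanishes at $1$, because $1+L/2\le\ee^{L/2}$. Theorem~\ref{thm:main} therefore gives
\[
(L+2)^2\,\OPT\le R-W+4\ee^LW\quad\text{for all }L\ge0 .
\]
For the $L$ in the statement, the right side is $2\ee^L(L+2)W$. This proves the bound.

For tightness, fix $L>0$ and take $h$ links with $\mu_i=2h/L$ and $x_i=2$. Then $p=2/(L+2)$ and $\sigma_i=1/(1+L/h)$. As $h\to\infty$, we get $v\to\ee^{-L}$ and $c\to2L$. Lemma~\ref{lem:grid} gives networks with $(R-W)/W\to2L\ee^L$ and $\liminf\OPT/W\ge2\ee^L/(L+2)$.
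\end{proof}

On the extremal curve of Theorem~\ref{thm:mm11}, we have $R/W=1+2L\ee^L$ and $R/\OPT=(1+L/2)(\ee^{-L}+2L)$. So in heavy traffic, $\ln(R/W)\sim\sqrt{R/\OPT}$. On the curve of Theorem~\ref{thm:regular}, $\ln(R/W)\sim R/\OPT$.

Links with buffers or with several circuits lie between these two cases. At unit service rate, the M/M/1/$K$ queue and the Erlang link with $K$ circuits have the loss probabilities
\[
\frac{t^K}{\sum_{j=0}^Kt^j}\qquad\text{and}\qquad\frac{t^K/K!}{\sum_{j=0}^Kt^j/j!}.
\]
Both satisfy the hypotheses of the next theorem.

\begin{theorem}\label{thm:buffer}
Let $K\ge1$, and let $s$ be a survival function with $s(t)<1$ for $t>0$. Suppose that $(1-s(t))/t^K\to\theta$ as $t\to0$ and $t\,s(t)\to C$ as $t\to\infty$, where $\theta,C\in(0,\infty)$. There is $\kappa>0$, depending only on $s$, such that every equilibrium of every network over $\{s\}$ satisfies
\[
\kappa\,\OPT\,\bigl(\ln(\OPT/W)\bigr)^{1+1/K}\le R-W .
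\]
For a larger constant $\kappa$, the inequality fails for equilibria with arbitrarily large $\OPT/W$.
\end{theorem}
\begin{proof}
The functions
\[
\frac{t(1-s(t))}{(\ln(1/s(t)))^{1+1/K}}\qquad\text{and}\qquad(t\,s(t))^{-K}-t^{-K}
\]
are positive and continuous on $(0,\infty)$. Their limits at $0$ are $\theta^{-1/K}$ and $K\theta$, and their limits at infinity are $\infty$ and $C^{-K}$. So both are at least some $\delta>0$. For a chain with capacities $\mu_i$, this gives $c\ge\delta\sum_i\mu_iz_i^{1+1/K}$ and $y_{i+1}^{-K}-y_i^{-K}\ge\delta\mu_i^{-K}$. The latter implies $\delta\sum_i\mu_i^{-K}\le p^{-K}$. By H\"older's inequality,
\begin{align*}
Z^{1+1/K}&\le\Bigl(\sum_i\mu_iz_i^{1+1/K}\Bigr)\Bigl(\sum_i\mu_i^{-K}\Bigr)^{1/K}\\
&\le\delta^{-1-1/K}\,c/p .
\end{align*}
Since $Z\ge\ln(p/v)$, Theorem~\ref{thm:main} applies with the convex function $\Phi(t)=t\,(\delta\ln^+t)^{1+1/K}$.

For the last claim, take $h$ links with $\mu_i=x_i=h^{1/K}$. Then $p\ge s(h^{-1/K})^h\to\ee^{-\theta}$, $v=s(1)^h$ and $c\le h^{1+1/K}$. Thus $\ln(p/v)=\Theta(h)$ and $c=O\bigl(p\,(\ln(p/v))^{1+1/K}\bigr)$. Apply Lemma~\ref{lem:grid}.
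\end{proof}

In heavy traffic, the worst value of $\ln(\OPT/W)$ therefore has order $(R/\OPT)^{K/(K+1)}$. The exponent grows with the size of the buffer.

\subsection{Lost Traffic}
For lost traffic, chains with one link are already the worst. Let
\[
\beta(\mathcal S)=\sup\frac{y\,(s(y)-s(x))}{x\,(1-s(x))},
\]
where the supremum is over $s\in\mathcal S$ and $0<y\le x$ with $s(x)<1$, and is $0$ if there are none.

\begin{theorem}\label{thm:loss}
Every equilibrium of a network over $\mathcal S$ satisfies $\OPT-W\le\beta(\mathcal S)(R-W)$, and no smaller constant is valid. If all survival functions are convex, then
\[
R-W\le\tfrac43\,(R-\OPT),
\]
and $4/3$ is best possible for M/M/1/1 and fixed-loss links.
\end{theorem}
\begin{proof}
In a chain, telescoping gives
\[
p-v=\sum_iy_i\bigl(s_i(y_i)-\sigma_i\bigr)\prod_{l>i}\sigma_l\le\beta(\mathcal S)\,c .
\]
Lemma~\ref{lem:split} and \eqref{eq:vi} give the first inequality. Every ratio in the definition of $\beta(\mathcal S)$ equals $(p-v)/c$ for a chain with one link, scaled so that $y=1$. By Lemma~\ref{lem:grid}, the constant cannot be lowered.

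If $s$ is convex, then $B=1-s$ is concave and nonnegative. So $B(y)\ge(y/x)B(x)$ for $0<y\le x$, and
\begin{equation}\label{eq:quarter}
y\bigl(B(x)-B(y)\bigr)\le\tfrac14\,xB(x).
\end{equation}
This also holds for $y>x$, where the left side is at most zero. Hence $\beta\le1/4$, which gives $R-\OPT\ge\frac34(R-W)$. For $s(t)=1/(1+t)$ and $y=x/2$, the ratio is $1/(4+2x)$, which tends to $1/4$ as $x\to0$.
\end{proof}

For a random transmission time $\tau$, the survival probability used in \cite{lwz} is $\mathbb E\,\ee^{-t\tau}$. It is log-convex by H\"older's inequality, and hence convex. So the factor $4/3$ holds for every distribution of $\tau$.

\section{A Particular Case: One Destination}\label{sec:one}
In this section, all classes have the same destination $d$, as in \cite{lwz}, and the network has free choice. We delete the nodes that cannot reach $d$.

Fix an equilibrium $\x$. Let $\pi_u$ be the largest delivery probability of a path from node $u$ to $d$ under its loads, with $\pi_d=1$. Then $W=\sum_kr_k\pi_{o_k}$. Cycles never improve a walk, so every final segment of a used route is a best path. Thus, for each link $e=(u,u')$,
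\begin{equation}\label{eq:bellman}
\pi_u\ge s_e(x_e)\,\pi_{u'},\quad\text{with equality if }x_e>0,
\end{equation}
and the traffic that crosses $e$ and is eventually delivered is
\begin{equation}\label{eq:good}
g_e:=f_e(x_e)\,\pi_{u'}=\sum_{P\ni e}x_P\,\pi_P(\x).
\end{equation}

\begin{theorem}\label{thm:unique}
With one destination, free choice and regular links, each class has the same delivery probability in all equilibria, and $W$ is nondecreasing in the rates $r_k$.
\end{theorem}
\begin{proof}
We use a standard comparison across a cut. Let $\x$ and $\hat\x$ be equilibria for rates $r_k\ge\hat r_k$, and let $U=\{u:\pi_u<\hat\pi_u\}$. Note that $d\notin U$.

Suppose that $e=(u,u')$ leaves $U$ and $\hat x_e>0$. By \eqref{eq:bellman},
\[
s_e(\hat x_e)=\hat\pi_u/\hat\pi_{u'}>\pi_u/\pi_{u'}\ge s_e(x_e),
\]
so $\hat x_e<x_e$. Regularity and $\hat\pi_{u'}\le\pi_{u'}$ give $\hat g_e\le g_e$, which is also true if $\hat x_e=0$. If $e$ enters $U$ and $x_e>0$, then in the same way $s_e(x_e)>s_e(\hat x_e)$, and so $g_e\le\hat g_e$. This is also true if $x_e=0$.

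By \eqref{eq:good}, the net flow of $g$ out of $U$ is $\sum_{o_k\in U}r_k\pi_{o_k}$. Therefore
\[
\sum_{o_k\in U}r_k\pi_{o_k}\ge\sum_{o_k\in U}\hat r_k\hat\pi_{o_k}.
\]
Outside $U$ the same inequality holds term by term, so $W\ge\hat W$. If the rates are equal, the displayed inequality shows that $U$ contains no origin. Exchanging the two equilibria proves uniqueness.
\end{proof}

\begin{theorem}\label{thm:one}
With one destination and free choice, every equilibrium satisfies:
\begin{itemize}
\item[(i)] $\OPT/W\le1+\ln(R/W)$ for regular links;
\item[(ii)] $\OPT/W\le1+h$ for regular links, if each route has at most $h$ links with nonconstant survival functions;
\item[(iii)] $\OPT/W\le1+\frac14\ln(R/W)$ for M/M/1/1 and fixed-loss links;
\item[(iv)] $\OPT=W$ for M/M/1/1 and lossless links.
\end{itemize}
Bounds (i) and (iii) are tight, and the constant in (ii) is best possible, even with one class.
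\end{theorem}
\begin{proof}
For any flow $\y$ and any node values $\psi_u$ with $\psi_d=1$, telescoping along the routes gives
\begin{equation}\label{eq:tele}
TR(\y)-\sum_kr_k\psi_{o_k}=\!\!\sum_{e=(u,u')}\!\!\bigl(f_e(y_e)\psi_{u'}-y_e\psi_u\bigr).
\end{equation}

\textbf{Parts (i)--(iii).} Let $\gamma_e=0$ if $x_e=0$, and otherwise
\begin{equation}\label{eq:gamma}
\gamma_e=\max_{0\le t\le x_e}\frac{t\,(s_e(t)-s_e(x_e))}{f_e(x_e)} .
\end{equation}
Take $\y$ optimal and $\psi=\pi$. By \eqref{eq:bellman}, the term of $e$ in \eqref{eq:tele} is at most $y_e(s_e(y_e)-s_e(x_e))\pi_{u'}\le\gamma_eg_e$. By \eqref{eq:good},
\[
\OPT-W\le\sum_Px_P\,\pi_P(\x)\sum_{e\in P}\gamma_e .
\]
Write $\sigma=s_e(x_e)$. A fixed-loss link has $\gamma_e=0$. For a regular link, the numerator in \eqref{eq:gamma} is $f_e(t)(1-\sigma/s_e(t))\le f_e(x_e)(1-\sigma)$. So $\gamma_e\le1-\sigma\le\ln(1/\sigma)$, and $\gamma_e=1-\sigma$ for an ideal link. This proves (ii), and with \eqref{eq:jensen} it proves (i). For an M/M/1/1 link, $f_e'=s_e^2$. The maximum in \eqref{eq:gamma} is therefore attained where $s_e(t)=\sqrt\sigma$, and
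\[
\gamma_e=\frac{1-\sqrt\sigma}{1+\sqrt\sigma}=\tanh\Bigl(\tfrac14\ln\tfrac1\sigma\Bigr)\le\tfrac14\ln\tfrac1\sigma .
\]
With \eqref{eq:jensen}, this proves (iii).

\textbf{Part (iv).} Take $\psi=\pi^2$. For both link types, $f_e$ is concave and $f_e'=s_e^2$. By \eqref{eq:bellman}, the concave function $t\mapsto f_e(t)\pi_{u'}^2-t\pi_u^2$ has derivative at most zero at $x_e$, and exactly zero if $x_e>0$. So $x_e$ maximizes it on $[0,\infty)$. By \eqref{eq:tele}, $TR(\y)\le TR(\x)$ for every flow $\y$.

\textbf{Lower bounds.} Fix $\sigma\in(0,1)$, and let $s$ be the survival function of an ideal or M/M/1/1 link of capacity $1$. Let $x$ satisfy $s(x)=\sigma$, and let $t$ attain the maximum $\gamma$ in \eqref{eq:gamma} at load $x$. Take a path $u_0,u_1,\dots,u_h=d$ whose $i$-th link has this type and capacity $\sigma^{i-1}$. For $0\le i<h$, add a fixed-loss link from $u_i$ to $d$ with survival probability $\sigma^{h-i}$. One class of rate $x$ starts at $u_0$.

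If all traffic takes the path, every route has delivery probability $\sigma^h$. This is an equilibrium with $W=x\sigma^h$. A planner can instead offer $t\sigma^{i-1}$ to the $i$-th link and send the surplus at each node over its fixed-loss link. The surplus is $x-t$ at $u_0$, and $t\sigma^{i-1}(s(t)-\sigma)$ at $u_i$ for $0<i<h$. The last link of the path delivers $t\sigma^{h-1}s(t)$. In total,
\[
\OPT\ge x\sigma^h+h\,t\sigma^{h-1}(s(t)-\sigma)=(1+h\gamma)W .
\]
Set $\sigma=w^{1/h}$, so that $W/R=w$, and let $h\to\infty$. Then $h\gamma\to\ln(1/w)$ for ideal links, and $h\gamma\to\frac14\ln(1/w)$ for M/M/1/1 links. For (ii), fix $h$ and let $\sigma\to0$; then $\gamma\to1$ for both types.
\end{proof}

Part (iv) parallels the optimality of equilibria for monomial delays of a common degree \cite{ds}. It also has a physical reading. On a used M/M/1/1 link, \eqref{eq:bellman} and \eqref{eq:good} give $g_e=\mu_e(\pi_{u'}-\pi_u)$. This is Ohm's law, with delivered traffic as current and delivery probability as voltage. For the link types of \cite{lwz}, all inefficiency in this section's setting thus comes from combining congestion losses with fixed losses.

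\section{Two Variants of the Model}\label{sec:var}
\subsection{Finitely Many Users}\label{sec:atomic}
Now let each class be a single user who sends its whole rate $r_k$ along one route. Destinations and route sets are again arbitrary. The network is \emph{feed-forward} if the links with nonconstant survival functions can be numbered so that every route meets them in increasing order. A profile of routes then determines the loads. The network of \cite{lwz} is feed-forward, and so is every acyclic network.

A distribution over profiles is a \emph{coarse correlated equilibrium} if no user can raise its expected delivery probability by always using one fixed route. This includes pure and mixed Nash equilibria, so one always exists. The difficulty is that a deviation also changes the rates at which other users reach later links.

\begin{lemma}\label{lem:perturb}
In a feed-forward network with convex survival functions, if user $k$ changes its route, the load of each link with a nonconstant survival function changes by at most $2r_k$.
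\end{lemma}
\begin{proof}
Replace $k$ by two users, one on each route, with rates $(r_k,0)$ before the change and $(0,r_k)$ after it. In both profiles, process the nonconstant links in order and track the vector of the users' surviving rates. The two vectors start at $\ell_1$-distance $2r_k$. It suffices to show that this distance never grows.

A fixed-loss link multiplies a coordinate of both vectors by the same factor, which is at most $1$. Any other link multiplies the subvector $\mathbf t$ of its users by $s(\|\mathbf t\|_1)$. Let the two subvectors be $\mathbf t,\mathbf t'$, with norms $X\le X'$. Convexity gives
\begin{align*}
X\bigl(s(X)-s(X')\bigr)&\le(X'-X)\bigl(s(0)-s(X)\bigr)\\
&\le\|\mathbf t'-\mathbf t\|_1\bigl(1-s(X')\bigr).
\end{align*}
The new distance between the subvectors is at most $s(X')\|\mathbf t'-\mathbf t\|_1+X(s(X)-s(X'))$, and hence at most $\|\mathbf t'-\mathbf t\|_1$.
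\end{proof}

\begin{theorem}\label{thm:atomic}
In a feed-forward network with log-convex survival functions and unsplittable users of arbitrary rates, the expected loss rate of every coarse correlated equilibrium is at most $4$ times the smallest loss rate of a profile.
\end{theorem}
\begin{proof}
The functions $\ell_e=-\ln s_e$ and $B_e=1-s_e$ are nonnegative, nondecreasing and concave. Any such function $F$ is subadditive and satisfies $F(\lambda t)\le\lambda F(t)$ for $\lambda\ge1$.

Let $\y$ be the flow of a best profile, and $\x$ the flow of any profile. Fix a user $k$, with route $Q$ in $\y$. Put $\rho_e=y_{Q,e}/r_k\in(0,1]$ for $e\in Q$, so that $r_k\le y_e/\rho_e$. Put $T=1/\pi_Q(\y)-1$. Telescoping $1/\rho_e$ along $Q$ gives
\[
T=\sum_{e\in Q}\frac{1/s_e(y_e)-1}{\rho_e}\ge\sum_{e\in Q}\frac{\ell_e(y_e)}{\rho_e}\ge\sum_{e\in Q}\frac{B_e(y_e)}{\rho_e}.
\]
Let $\pi'_k$ be the delivery probability of $k$ if it deviates from $\x$ to $Q$. We have $\ell_e(x_e+2r_k)\le\ell_e(x_e)+2\ell_e(y_e)/\rho_e$. So Lemma~\ref{lem:perturb} gives $\pi'_k\ge\ee^{-2T}\pi_Q(\x)$.

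Next, apply \eqref{eq:quarter} with $y=y_e/\rho_e$ to get
\[
B_e(x_e)\le\frac{B_e(y_e)}{\rho_e}+\frac{\rho_e}{4y_e}\,x_eB_e(x_e).
\]
Let $c_k=\sum_{e\in Q}(\rho_e/y_e)\,x_eB_e(x_e)$. Then $1-\pi_Q(\x)\le\sum_{e\in Q}B_e(x_e)\le T+c_k/4$. Since $\frac{1-T}{1+T}\le\ee^{-2T}\le\frac1{1+T}$,
\begin{align*}
1-\pi'_k&\le1-\ee^{-2T}+\ee^{-2T}(T+c_k/4)\\
&\le\frac{3T}{1+T}+\frac{c_k}4=3\bigl(1-\pi_Q(\y)\bigr)+\frac{c_k}4 .
\end{align*}
By \eqref{eq:load} and \eqref{eq:loss}, $\sum_kr_kc_k\le LR(\x)$. Hence
\[
\sum_kr_k(1-\pi'_k)\le3\,LR(\y)+\tfrac14LR(\x).
\]
When $\x$ is drawn from a coarse correlated equilibrium, the expectation of the left side is at least $\mathbb E\,LR(\x)$. Rearranging proves the theorem.
\end{proof}

Theorem~\ref{thm:atomic} allows random route choices, heterogeneous service rates and multi-hop routes at the same time. We do not claim that $4$ is the best constant.

\subsection{Circuit Switching}
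We return to infinitesimal users. In a circuit-switched network, a call occupies its links only if all of them accept it. The Erlang fixed-point model \cite{kelly}, written for general survival functions, replaces \eqref{eq:load} by
\begin{equation}\label{eq:circuit}
x_e=\sum_{P\ni e}x_P\prod_{e'\in P\setminus\{e\}}s_{e'}(x_{e'}).
\end{equation}
The definitions of $\pi_P$, $TR$ and equilibrium are unchanged, and \eqref{eq:vi} and \eqref{eq:jensen} still hold. Now every flow satisfies $f_e(x_e)=\sum_{P\ni e}x_P\pi_P(\x)$.

\begin{theorem}\label{thm:circuit}
Under \eqref{eq:circuit}, with regular links and arbitrary classes, every equilibrium satisfies
\[
\OPT\,\ln(\OPT/W)\le W\ln(R/W).
\]
For every integer $n\ge1$, equality holds in a one-class network with $\OPT/W=n$.
\end{theorem}
\begin{proof}
Let $\y$ be optimal. By \eqref{eq:vi} and the log-sum inequality,
\begin{align*}
\OPT\ln\frac{\OPT}W&\le\sum_Py_P\,\pi_P(\y)\ln\frac{\pi_P(\y)}{\pi_P(\x)}\\
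&=\sum_ef_e(y_e)\ln\frac{s_e(y_e)}{s_e(x_e)}\\
&\le\sum_ef_e(x_e)\ln\frac1{s_e(x_e)} .
\end{align*}
In the last step, terms with $y_e\ge x_e$ are at most zero, and the others have $f_e(y_e)\le f_e(x_e)$. The final sum is the left side of \eqref{eq:jensen}, which proves the bound.

For equality, take disjoint ideal links $e_1,\dots,e_n$ of capacity $1$, and join the head of $e_j$ to the tail of $e_{j+1}$ by a lossless link. Add fixed-loss links from the origin to the tail of $e_j$ and from the head of $e_j$ to the destination, with survival probabilities $n^{1-j}$ and $n^{j-n}$. Let $R=n^n$. If all traffic uses the route through all $n$ ideal links, then \eqref{eq:circuit} is solved with $x_{e_j}=n$. Every route then has delivery probability $n^{-n}$, so this is an equilibrium with $W=1$. Now send $n^{n-1}$ along each of the $n$ routes with one ideal link. Each $e_j$ gets load $1$, and the total traffic is $n$. By the bound, $\OPT=n$.
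\end{proof}

Thus, for large $R/W$, circuit switching limits the PoA to $O(\ln(R/W)/\ln\ln(R/W))$, with any number of destinations. The example is also a Braess paradox of unbounded severity. Without the $n-1$ links that join consecutive ideal links, the optimal flow is an equilibrium.

\section{Numerical Values}\label{sec:num}
Table~\ref{tab} evaluates the tight bounds of Theorems~\ref{thm:regular}, \ref{thm:mm11} and~\ref{thm:one}. Each entry is the fraction of the offered traffic that an equilibrium is guaranteed to deliver, given the fraction that a planner can deliver.

\begin{table}[ht]
\centering
\caption{Guaranteed value of $W/R$. Fixed-loss links are allowed in every column. The one-destination columns assume free choice.}
\label{tab}
\begin{tabular}{lllll}
\toprule
&\multicolumn{2}{c}{One destination}&\multicolumn{2}{c}{Any destinations}\\
$\OPT/R$&M/M/1/1&Regular&M/M/1/1&Regular\\
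\midrule
0.99&0.987&0.862&0.987&0.856\\
0.9&0.870&0.588&0.868&0.540\\
0.5&0.409&0.187&0.380&0.0793\\
0.1&0.0585&0.0205&0.0218&$4.5\cdot10^{-6}$\\
0.01&0.0042&0.0013&$6.5\cdot10^{-6}$&$3.7\cdot10^{-46}$\\
\bottomrule
\end{tabular}
\end{table}

For the link types of \cite{lwz}, infinitesimal selfish users obtain more than $96\%$ of the optimal traffic on any graph, provided that the planner can deliver $90\%$ of what is offered. The small efficiency losses observed there thus persist in well-provisioned networks. They need not persist under heavy overload.

\section{Conclusion}\label{sec:con}
For infinitesimal users and independent link losses, we reduced the price of anarchy of arbitrary networks to a problem about chains of links, using Lemmas~\ref{lem:split} and~\ref{lem:grid}. We solved this problem exactly for regular links and for M/M/1/1 links. For regular links, the exponential collapse disappears with one destination and free choice, and also with circuit switching.

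Several questions remain. First, the best constant in Theorem~\ref{thm:atomic} is unknown, as is the need for its feed-forward assumption. Second, Theorem~\ref{thm:buffer} determines the trade-off for finite buffers only up to constants in heavy traffic. Finally, it would be useful to know which of the bounds hold for the exact stochastic network, where losses on successive links are dependent.

\begin{thebibliography}{99}
\bibitem{kelly} F.~P. Kelly, ``Loss networks,'' \emph{Ann. Appl. Probab.}, vol.~1, no.~3, pp.~319--378, 1991.
\bibitem{kp} E.~Koutsoupias and C.~Papadimitriou, ``Worst-case equilibria,'' in \emph{Proc. STACS}, 1999.
\bibitem{rt} T.~Roughgarden and \'E.~Tardos, ``How bad is selfish routing?'' \emph{J. ACM}, vol.~49, no.~2, pp.~236--259, 2002.
\bibitem{indep} T.~Roughgarden, ``The price of anarchy is independent of the network topology,'' \emph{J. Comput. Syst. Sci.}, vol.~67, no.~2, pp.~341--364, 2003.
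\bibitem{ake} E.~Altman, J.~Kuri, and R.~El-Azouzi, ``A routing game in networks with lossy links,'' in \emph{Proc. NetGCoop}, 2014, hal-01066453.
\bibitem{toure} B.~Toure, S.~Paturel, and E.~Altman, ``Congestion load balancing game with losses,'' 2020, hal-02931311.
\bibitem{ring} S.~Dallali, C.~Fontaine, and E.~Altman, ``Splittable routing games in ring topology with losses,'' 2021, hal-03340020.
\bibitem{ah} S.~Anily and M.~Haviv, ``The price of anarchy in loss systems,'' \emph{Naval Res. Logist.}, vol.~69, no.~5, pp.~689--701, 2022.
\bibitem{lwz} Q.~Liu, C.~Wang, and C.~Zheng, ``Distributed decisions on optimal load balancing in loss networks,'' arXiv:2307.04506, 2023.
\bibitem{css} J.~R. Correa, A.~S. Schulz, and N.~E. Stier-Moses, ``Selfish routing in capacitated networks,'' \emph{Math. Oper. Res.}, vol.~29, no.~4, pp.~961--976, 2004.
\bibitem{smooth} T.~Roughgarden, ``Intrinsic robustness of the price of anarchy,'' \emph{J. ACM}, vol.~62, no.~5, 2015.
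\bibitem{aae} B.~Awerbuch, Y.~Azar, and A.~Epstein, ``The price of routing unsplittable flow,'' \emph{SIAM J. Comput.}, vol.~42, no.~1, pp.~160--177, 2013.
\bibitem{cdr} R.~Cole, Y.~Dodis, and T.~Roughgarden, ``Bottleneck links, variable demand, and the tragedy of the commons,'' in \emph{Proc. SODA}, 2006.
\bibitem{aea} E.~Altman, R.~El-Azouzi, and V.~Abramov, ``Non-cooperative routing in loss networks,'' \emph{Perform. Eval.}, vol.~49, pp.~257--272, 2002.
\bibitem{bkt} N.~G. Bean, F.~P. Kelly, and P.~G. Taylor, ``Braess's paradox in a loss network,'' \emph{J. Appl. Probab.}, vol.~34, no.~1, pp.~155--159, 1997.
\bibitem{ff} S.~Floyd and K.~Fall, ``Promoting the use of end-to-end congestion control in the Internet,'' \emph{IEEE/ACM Trans. Netw.}, vol.~7, no.~4, pp.~458--472, 1999.
\bibitem{bfp} T.~Bonald, M.~Feuillet, and A.~Prouti\`ere, ``Is the `law of the jungle' sustainable for the Internet?'' in \emph{Proc. IEEE INFOCOM}, 2009.
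\bibitem{ds} S.~C. Dafermos and F.~T. Sparrow, ``The traffic assignment problem for a general network,'' \emph{J. Res. Nat. Bur. Standards}, vol.~73B, no.~2, pp.~91--118, 1969.
\end{thebibliography}

\end{document}
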